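# EMBEDDING SUBSPACES OF $L_p$ INTO $l_p^N$, $p>2$: THE LIMIT OF COORDINATE SELECTION, AND A WAY PAST IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p>2$. Talagrand's random choice procedure and its successors embed subspaces of $L_p$ by selecting and reweighting coordinates. For small $\varepsilon$ and $n\ge\varepsilon^{-2}$, we construct a subspace of dimension at most $n$ for which every such selection with error $\varepsilon$ keeps at least $cn^{p/2}\varepsilon^{-2}$ coordinates. General embeddings do better. If $n\le\varepsilon^{-A}$ with $A$ fixed, every $n$-dimensional subspace of $L_p$ embeds with distortion $1+\varepsilon$ into $l_p^N$, where $N\le Cn^{p/2}\varepsilon^{-2}(\log\varepsilon^{-1})^{-\gamma}$ and $\gamma=\gamma(p)>0$.

## 1. INTRODUCTION

We compare two quantities, over the real scalars. Let $N_p(n,\varepsilon)$ be the least $N$ such that every $n$-dimensional subspace of $L_p$ is within distance $1+\varepsilon$ of a subspace of $l_p^N$. Let $S_p(n,\varepsilon)$ be the least $N$ such that every $X\subset l_p^M$ of dimension at most $n$ admits weights $w_i\ge0$, at most $N$ of them nonzero, with
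$$\Big|\sum_i w_i|x_i|^p-\|x\|_p^p\Big|\le\varepsilon\|x\|_p^p\qquad(x\in X).$$

Talagrand [15] obtained the bound $CK(X)^2\varepsilon^{-2}n$ for $p=1$ by repeatedly discarding random coordinates. In his §4 he examined the same procedure for $p>1$ and found that it did not improve the estimates of Bourgain, Lindenstrauss and Milman [1].

The dependence on $n$ is now understood. Reis and Rothvoss [12] removed $K(X)$, and Dai and Kosov [2] reached $C(p)n\varepsilon^{-2}$ for $1<p<2$. For $p>2$, Pellegrino and Teixeira [11] and Dai and Kosov [3] proved $N_p(n,\varepsilon)\le C(p,\varepsilon)n^{p/2}$. Schechtman [14] had obtained $C(p)n^{p/2}\varepsilon^{-2}$ for even $p$. In the other direction, Li [8] proved, for $p>2$ not even, small $\varepsilon$ and $n\ge C\log\varepsilon^{-1}$, that
$$N_p(n,\varepsilon)\ge c\,n^{p/2}\varepsilon^{-2}(\log\varepsilon^{-1})^{-C(p)}.\tag{1}$$

One might expect the true order to be $n^{p/2}\varepsilon^{-2}$. Our first result shows that no refinement of the choice of coordinates can go below it.

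**Theorem 1.** *If $p>2$, $\varepsilon\le\varepsilon_0(p)$ and $n\ge\varepsilon^{-2}$, then $S_p(n,\varepsilon)\ge c(p)\,n^{p/2}\varepsilon^{-2}$.*

One can go below it by also moving the coordinate functionals.

**Theorem 2.** *Let $p>2$ and $A>0$. Let $\ell$ be the largest integer with $\ell(p-2)<p$, and let $0<\gamma<p-2-1/(2\ell)$. If $\varepsilon\le1/2$ and $n\le\varepsilon^{-A}$, then*
$$N_p(n,\varepsilon)\le C(p,A,\gamma)\,n^{p/2}\varepsilon^{-2}(\log\varepsilon^{-1})^{-\gamma}.$$

Since $\ell\ge\max(1,2/(p-2))$, every positive $\gamma<\max(3(p-2)/4,\ p-5/2)$ is allowed. Thus the logarithm in (1) cannot be removed, even when $n$ is an arbitrarily large power of $1/\varepsilon$. Moreover, $N_p=o(S_p)$ as $\varepsilon\to0$ in the range $\varepsilon^{-2}\le n\le\varepsilon^{-A}$. For fixed $n$, improvements on $\varepsilon^{-2}$ were already known [9], [10].

Constants $c,C$ depend only on $p$ and the fixed exponents, and may change from line to line.

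## 2. THE LIMIT OF COORDINATE SELECTION

We prove Theorem 1. As in Li's construction [8], our functionals have two blocks, and we test the part of the norm that is odd in the second.

Put $k=\lfloor n/2\rfloor$, $m=\lfloor k^{p/2}\rfloor$, $K=\lfloor c_0\varepsilon^{-2}\rfloor\le k$ and $M=mK$. Independently for $a\le m$, choose in $\mathbb R^k$ a uniform unit vector $v_a$ and a uniform orthonormal system $(\sigma_{aj})_{j\le K}$. Set $u_{aj}=(v_a,\sigma_{aj})$ and $f(x)=(|\langle u_{aj},x\rangle|^p)_{a,j}$. For $\tau\in\{-1,1\}^M$, define $x_a^\pm$ and $e(\tau)$ by
$$x_a^\pm=\Big(v_a,\ \pm K^{-1/2}\sum_j\tau_{aj}\sigma_{aj}\Big),\qquad \sum_a\big(f(x_a^+)-f(x_a^-)\big)=g\tau+e(\tau),$$
where $g=(1+K^{-1/2})^p-(1-K^{-1/2})^p\ge K^{-1/2}$.

The coordinate $e_{bj}(\tau)$ collects the terms $a\ne b$. Given the vectors with index $b$, these terms are independent and symmetric, with second moments at most $Ck^{-p}$. Also $E|\langle u_{bj},x_a^\pm\rangle|^p\le Ck^{-p/2}$ for $a\neq b$. So we can fix the vectors in such a way that at least half of all $\tau$ satisfy
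$$|e(\tau)|^2\le CK,\qquad \sum_{a,\pm}\|f(x_a^\pm)\|_1\le CM.\tag{2}$$

Suppose that $S_p(n,\varepsilon)\le\eta M$, for a small absolute constant $\eta$. For $\omega\in\{-1,1\}^M$, apply this to the space of vectors $((2+\omega_i)^{1/p}\langle u_i,x\rangle)_i$. We get $w(\omega)\ge0$, with at most $\eta M$ nonzero entries, such that
$$|\langle w(\omega)-2-\omega,f(x)\rangle|\le3\varepsilon\|f(x)\|_1\quad\text{for all }x.\tag{3}$$
Averaging over the sphere gives $\|w(\omega)\|_1\le6M$. Hence $\lceil w(\omega)\rceil$ is constant on a set $\Omega$ of measure at least $\exp(-CM\eta\log\eta^{-1})$.

By concentration on the cube, some $\tau$ satisfying (2) has the property that $\tau$ and $-\tau$ are within Hamming distance $M/20$ of points $\omega,\omega'\in\Omega$, respectively. The vector $d=\omega-\omega'-w(\omega)+w(\omega')$ is bounded by $3$, and equals $2\tau$ outside at most $M/5$ coordinates. Thus $\langle d,\tau\rangle\ge M$, and (2), (3) give
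$$MK^{-1/2}\le C\varepsilon M+C\sqrt{MK}.$$
Therefore $1\le C\sqrt{c_0}+C\sqrt{K/m}$. Since $K/m\le Ck^{1-p/2}$, this is false when $c_0$ and $\varepsilon_0$ are small. ∎

## 3. THE RECENTERING PROCEDURE

The obstruction above is a term linear in $x$. We shall cancel most such terms by shifting a reserved set of functionals, much as one uses control variates in sampling.

Let $(u_i)_{i\in I}$ be $M$ vectors in a Euclidean unit ball. Assume $D\le M\le D^{A'}$, with $A'$ fixed and $D$ large, and put $L=\log_2M$. Write
$$t=t(x)=(\langle u_i,x\rangle)_{i\in I},\qquad T=\{x:\ |x|\le1,\ \|t\|_p^p\le D\}.$$
Functions and products act coordinatewise on $\mathbb R^I$. We call a quantity *negligible* if it is $O(D^{1/2-c})$. Let $E(W)=\operatorname{span}\{u_i:i\in W\}$, and let $|x|_W$ be the norm of the projection of $x$ on $E(W)$.

We use two standard facts.

**(P)** Some sum $y$ of at most $|x|_W^2/\alpha^2$ terms $\pm\alpha u_i$, $i\in W$, satisfies $|\langle u_i,x-y\rangle|\le\alpha$ on $W$. This is the perceptron argument: correcting a violated inequality lowers $|x-y|_W^2$ by at least $\alpha^2$.

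**(G)** Given at most $e^h$ seminorms, $h\ge1$, a standard Gaussian vector $g$ satisfies $q(g)\le Eq(g)+C\sqrt h\operatorname{Lip}(q)$ for all of them, with probability at least $1-e^{-h}$ [6].

Call a system of upper bounds on seminorms of $s\in\mathbb R^I$ *admissible* if $g$ satisfies it with probability at least $\exp(-MD^{-c})$. Royen's theorem [13] states that symmetric convex sets are positively correlated under Gaussian measure. Hence $L^C$ admissible systems together form an admissible system. The next lemma is the partial coloring argument of Gluskin [5] and Giannopoulos [4].

**Lemma 1.** *Given an admissible system and $I'\subset I$ with $|I'|\ge M/4$, there is $s\in\{-1,0,1\}^I$, supported on $I'$ and with at least $M/32$ entries $-1$, such that $s/4$ satisfies the system.*

*Proof.* Let $m=|I'|$. By Anderson's inequality, the set $\mathcal K$ of solutions in $\mathbb R^{I'}$ has Gaussian measure at least $e^{-m/32}$. Each translate $\mathcal K+\sigma/4$, $\sigma\in\{-1,1\}^m$, then has measure at least $e^{-m/16}$. So some point lies in at least $2^me^{-m/16}$ translates. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points, so two of these $\sigma,\sigma'$ differ in at least $m/4$ places. Take $s=\pm(\sigma-\sigma')/2$. ∎

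We also use the chaining of [1]. Apply (P) with $W=I$ and $\alpha=2^{-k}$. Reduce the modulus of each coordinate of $t(y)$ by $2^{1-k}$, stopping at zero, and call the result $t^k$. Then $t^0=0$, each $t_i^k$ lies between $0$ and $t_i$, and
$$\|t-t^k\|_\infty\le3\cdot2^{-k},\qquad \operatorname{supp}t^k\subset\{|t|>2^{-k}\}.$$
There are at most $\exp(C4^kL)$ possible vectors $t^k$. We only use $k\le CL$, since the remaining error is trivial when $\|s\|_\infty\le1$.

**Proposition 1.** *There are a set $I_1$ with $|I_1|\ge M/3$, an admissible system, and a function $\varphi$ on $[-1,1]$ with*
$$\varphi(0)=0,\qquad|\varphi'(\xi)|\le C\min(|\xi|,1/L)^{p-1},\tag{4}$$
*that have the following property. If $s\in[-1,1]^I$ is supported on $I_1$ and $s/4$ satisfies the system, there are vectors $u_i'$ with*
$$\sup_T\Big|\sum_i(1+s_i)|\langle u_i',x\rangle|^p-\|t\|_p^p\Big|\le\sup_T|\langle s,\varphi(t)\rangle|+C\sqrt D\,L^{1-p/2}.$$

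*Proof.* Put $\Psi(\xi)=p|\xi|^{p-1}\operatorname{sgn}\xi$, and
$$\rho=\min(1,p/2-1),\qquad\beta=(\rho-1+2/p)/10\in(0,1/10),\qquad\kappa=D^{\beta-1}.$$

*A polynomial.* Take an odd $k\approx cL$. Jackson's theorem gives a polynomial $P_0$ of degree at most $k$ within $Ck^{1-p}$ of $\Psi$ on $[-1,1]$. With $T_k$ the Chebyshev polynomial and $q=\lceil p/2\rceil$, let
$$\chi(\xi)=\big(1-(T_k(\xi)/k\xi)^{2q}\big)^q.$$
Then $0\le\chi\le\min(1,C|k\xi|^{2q})$ and $1-\chi\le q|k\xi|^{-2q}$. So (4) holds for $P(\xi)=\int_0^\xi\chi P_0$ and $\varphi=|\xi|^p-P$.

The polynomials $P,P'$ are bounded, vanish at $0$, and have degree at most $d\le Ck$. The absolute sums of their coefficients are therefore at most $C3^d$. Put $U_i=d^{-1/2}\bigoplus_{j=1}^du_i^{\otimes j}$. For small $c$, both $P(t)$ and $P'(t)$ have the form $(\langle U_i,X\rangle)_i$ with $|X|\le CD^{\beta/4}$.

*Two subspaces.* For any vectors $V_i$ of norm at most $1$, consider the spectral projection of their Gram matrix on the eigenvalues above $\lambda$. Its diagonal is at most $1/\lambda$, so its rank is at most $M/\lambda$. Its range is within $\sqrt\lambda|X|$ of $(\langle V_i,X\rangle)_i$.

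Let $\Pi_0$ be this projection for $(U_i)$ and $\lambda=1/\kappa$. Apply the matrix Chernoff inequality [16] to a random half of $I$. It gives a partition $I=I_1\cup I_2$ with $|I_1|\ge M/3$ and $\Pi_01_{I_2}\Pi_0\ge\Pi_0/4$. Taking the inverse on the range of $\Pi_0$, set
$$\Pi=(\Pi_01_{I_2}\Pi_0)^{-1}\Pi_01_{I_2}.$$
This is a projection on that range, of norm at most $4$. Its rows and columns have norm at most $4\sqrt\kappa$. Since $\Psi=P'+\varphi'$,
$$|(1-\Pi)\Psi(t)|\le C\sqrt D\,L^{1-p/2}\qquad(x\in T).\tag{5}$$

Next take $\lambda=\sqrt D$, for both $(U_i)$ and $(\kappa^{-1/2}u_i\otimes\Pi_0e_i)$. Since $|\Pi\Psi(t)|\le C\sqrt D$, we obtain a subspace $V$ with
$$\dim V\le2M/\sqrt D,\qquad\operatorname{dist}\big(P(t)-t\,\Pi\Psi(t),\,V\big)\le D^{1/3}\quad(x\in T).\tag{6}$$

*The shift.* Set $u_i'=u_i-\sum_j\Pi_{ji}s_ju_j$. This changes $t$ into $t-\zeta$, where $\zeta=\Pi^*(st)$ is supported on $I_2$.

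Let $\Delta_k=t^k-t^{k-1}$. The matrix $(\Pi_{ji}^2)$ has row and column sums at most $16\kappa$. Hence $E\|\Pi^*(g\Delta_k)\|_r\le C\sqrt\kappa\|\Delta_k\|_r$ for $r=2,p$. The map $s\mapsto\Pi^*(s\Delta_k)$ has norm at most $C2^{-k}$ on $l_2$. Writing $B_r$ for the unit ball of $l_r$, we may by (G) require
$$\Pi^*(s\Delta_k)\in C\sqrt L\,\big(B_2+\sqrt\kappa D^{1/p}B_p\big),\qquad|\Pi^*(s\Delta_k)|\le C\sqrt L\,D^{\beta/2}2^{k(p/2-1)}.\tag{7}$$
The first condition gives $\sum_i(|t_i|^{p-2}\zeta_i^2+|\zeta_i|^p)\le L^CD^\beta$. By Taylor's formula, the error to be estimated is, up to a negligible term,
$$Z(x)=\langle s,\ |t|^p-t\,\Pi\Psi(t)\rangle.$$

*Linearization.* We have
$$|\Psi(t_i)-\Psi(t_i^m)|\le C2^{-m\rho}|t_i|^{p/2}.\tag{8}$$
So $\Psi_m=\Psi(t^m)-\Psi(t^{m-1})$ has norm at most $C\sqrt D2^{-m\rho}$. By (G) we may require
$$|\langle s,\Delta_k\Pi\Psi_m\rangle|\le C\sqrt{LD}\,2^{-m\rho}2^{(m-k)_+}.$$
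Use this when $k\ge2m/p$, and use (7) with Cauchy–Schwarz otherwise. In both cases the left side is at most $C\sqrt{LD}\,D^{\beta/2}2^{-10\beta m}$.

Take an even $m_0=\frac1{10}\log_2D+O(1)$, and put $t^\circ=t^{m_0}$. Summing over $k$ and over $m>m_0$ shows that replacing $\Pi\Psi(t)$ by $\Pi\Psi(t^\circ)$ changes $Z$ negligibly.

Let $R(\xi)=|\xi|^p-|t^\circ|^p-\Psi(t^\circ)(\xi-t^\circ)$. By (8), $R(t^k)-R(t^{k-1})$ has norm at most $C2^{-k}2^{-m_0\rho}\sqrt D$ for $k>m_0$. Applying (G) to these increments, we may require that $\langle s,R(t)\rangle$ be negligible. Thus, up to negligible terms,
$$Z(x)=(1-p)\langle s,|t^\circ|^p\rangle+\langle s,rt\rangle,\qquad r=(1-\Pi)\Psi(t^\circ).$$

*Conclusion.* Choose one representative $x_0\in T$ for each value of $t^\circ$. Up to negligible terms, $|Z(x)-Z(x_0)|$ is at most
$$q_r(s)=\sup\{|\langle s,r\,t(z)\rangle|:\ |z|\le2,\ \|t(z)\|_\infty\le6\cdot2^{-m_0}\}.$$
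This seminorm has Gaussian mean at most $2|r|$ and Lipschitz constant at most $6\cdot2^{-m_0}|r|$. Put $r'=(1-\Pi)\Psi(t^{m_0/2})$. By (G) we may require $q_{r'}(s)\le C|r'|$ and $q_{r-r'}(s)\le C\sqrt L|r-r'|$. Then (5) and (8) give $q_r(s)\le C\sqrt DL^{1-p/2}$.

Finally, require that the projection of $s$ on $V$ have norm at most $M^{-1/2}$. This has probability at least $(c/M)^{\dim V}$, so it is admissible. There are at most $\exp(CD^{1/5}L)$ representatives. By (6) and (G), we may therefore require
$$|Z(x_0)-\langle s,\varphi(t(x_0))\rangle|\le CD^{1/3+1/10}\sqrt L$$
for all of them. This is negligible. ∎

## 4. LOCALIZING THE LARGE COORDINATES

Independent signs would lose a factor $\sqrt L$ in $\sup_T|\langle s,\varphi(t)\rangle|$, which is too much when $p\le3$. We reduce the loss by describing the large coordinates of $t$ in local pieces.

In this section $D\ge1$ is arbitrary, $|I|\le2^L$ with $L\ge1$, and we assume
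$$\Big|\sum z_iu_i\Big|^2\ge\tfrac12\sum z_i^2.\tag{9}$$
A graph on $I$ is given, and $B^+$ denotes $B$ together with its neighbors.

**Proposition 2.** *Let $\theta>1/(2\ell)$ and $0<\delta\le1$. Let $L_0$ be a sufficiently large integer such that $2^{L_0}$ exceeds $L^2$, $D(4/\delta)^p$ and all degrees. There are $I_0\subset I$ with $|I\setminus I_0|\le2^{1-L_0}|I|$, and a finite family of pairs $(B,h)$, called records, such that*
$$1\le|B|\le2^{L_0},\qquad h\ge L_0,\qquad\sum_{(B,h):\,i\in B}2^{-h}\le1\quad(i\in I).$$
*Moreover, for each $x\in T$ the set $\{i\in I_0:|t_i|\ge\delta\}$ is covered by records that satisfy*
$$B\subset\{|t|\ge\delta/2\},\qquad|x|_{B^+}^2\le\delta^2h,\qquad\sum h\le CL_0^2L^\theta\delta^{-2}.$$

The first task is to make distant subspaces almost orthogonal by a change that points of $T$ hardly detect.

**Lemma 2.** *Let $H\ge L_0$ and $r\le2^{L_0}$ be positive integers. Let $(W_a)_{a\in I}$ be sets of size at most $2^H$, with no point in more than $2^H$ of them. There are contractions $R_a$, sets $N_a(d)\supset W_a$ for $1\le d\le r$, and at most $2^{-3H}|I|$ bad indices $a$, with these properties.*

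1. *$|N_a(d)|\le2^{d+CH}$, and no point is in more than $2^{2d+CH}$ of the sets $N_a(d)$.*
2. *$R_aE(W_a)\subset E(N_a(r))$, and $|\langle x,v-R_av\rangle|\le\delta|v|/2$ for $x\in T$.*
3. *If $a,a'$ are not bad and $N_a(d)\cap N_{a'}(d)=\emptyset$, then $|\langle R_av,R_{a'}v'\rangle|\le CH/d$ for unit vectors $v\in E(W_a)$, $v'\in E(W_{a'})$.*

*Proof.* Put $\Lambda=2^{2pH}$, and let $\tau$ run over $j2^{-L_0}/(3p)$, $1\le j\le2^{L_0}$. For weights $w_{a\tau}(i)\in\{0,2^{-r},2^{1-r},\dots,1\}$, define
$$\pi_{a\tau}=w_{a\tau}^{1-2\tau}/\Lambda,\qquad R_{a\tau}=\Big(1+\sum_i\pi_{a\tau}(i)\,u_i\otimes u_i\Big)^{-1},\qquad\lambda_i=1+\sum_{a,\tau}w_{a\tau}(i).$$
Choose the weights to minimize
$$\Lambda\sum_{a,\tau}\sum_{j\in W_a}\langle R_{a\tau}u_j,u_j\rangle+\sum_i\lambda_i^2.$$
Comparison with zero weights shows that at most $2^{-4H}|I|$ points have $\lambda_i>2^{3H}\Lambda$. Call $a$ bad if $W_a$ contains such a point.

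Fix $a,\tau$ and drop them from the notation. Put $\sigma_i^2=\sum_{j\in W_a}\langle Ru_j,u_i\rangle^2$ and $\bar w=\max(w,2^{-r})$. Changing $\pi(i)$ by $\eta$ changes the first term of the objective by
$$-\Lambda\eta\sigma_i^2/(1+\eta\langle Ru_i,u_i\rangle).$$
Raising $w(i)$ by one step therefore gives $\sigma_i^2\le9\lambda_i\bar w(i)^{2\tau}$ when $w(i)<1$. Setting $w(i)=0$ gives $\lambda_iw(i)\le2\Lambda\pi(i)\sigma_i^2$. Both $\sigma_i^2$ and $\sum_i\pi(i)\sigma_i^2$ are at most $2^H$, so
$$\sigma_i^2\le2^H\lambda_i\bar w(i)^{2\tau},\qquad\sum_i\lambda_iw(i)\le2^{H+1}\Lambda.\tag{10}$$

Let $R_a$ be the average of the $R_{a\tau}$, and let
$$N_a(d)=W_a\cup\{i:\ \max_\tau w_{a\tau}(i)\ge2^{-d}\}.$$
Property 1 follows from (10), which also gives $\lambda_i\le2^{d+CH}$ whenever some weight at $i$ is at least $2^{-d}$.

For property 2, use $v-Rv=\sum_i\pi(i)\langle Rv,u_i\rangle u_i$. Cauchy–Schwarz, Hölder and (10) give
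$$\langle x,v-Rv\rangle^2\le|v|^2\sum_i\pi(i)t_i^2\le|v|^2\Lambda^{-2/p}2^{H+1}D\le\delta^2|v|^2/4.$$

For property 3, let $\tau>\tau'$, with primes referring to $(a',\tau')$. Expand $R'v'$ by the same identity. By (9) and (10),
$$|\langle Rv,R'v'\rangle|\le2^{CH-d\tau}+2^{CH}\sum_i\lambda_i\,w'(i)^{1-\tau'}\bar w(i)^\tau.$$
Where $w'>0$, we have $\bar w\le w+w'$ and $\min(\bar w,w')\le2^{-d}$. Hence $w'^{\,1-\tau'}\bar w^\tau\le(w+2w')2^{-d(\tau-\tau')}$. By (10) and symmetry, the inner product is at most $\min(1,2^{CH-d|\tau-\tau'|})$ for all $\tau,\tau'$. Its average is at most $CH/d$. ∎

*Proof of Proposition 2.*

**Step 1: scales.** Fix a large power of two $Q\ge4^\ell$. Put $b=Q/2$ and $L_k=Q^kL_0$. Let $k_*\ge1$ be least with $L_{k_*}\ge L$. We construct increasing symmetric reflexive relations $\sim_k$, $k\le k_*$, whose balls $B_k(a)$ have at most $2^{L_k}$ points. Let $W_k(a)$ be the set reached from $a$ in two $\sim_k$ steps.

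The relation $\sim_0$ is the given graph with loops, and $\sim_{k_*}$ is complete. Once $\sim_m$ is defined, apply Lemma 2 for each $m<k<k_*$, to the sets $W_m(a)$, with $H=2L_m$ and $r=L_k/8$. This gives $R_a^{mk}$ and $N_a^{mk}$.

For $0<j<k_*$, declare $a\sim_ja'$ in either of two cases:

- three $\sim_{j-1}$ steps join $a$ to $a'$;
- $N_a^{mk}(L_j/8)$ meets $N_{a'}^{mk}(L_j/8)$ for some $m<j\le k$.

The balls have size at most $2^{3L_j/8+CL_{j-1}}$, with $C$ independent of $Q$. This is at most $2^{L_j}$ for large $Q$. Note that $R_a^{mk}E(W_m(a))\subset E(B_k(a))$.

At most $2^{-L_0}|I|$ indices are bad for some $(m,k)$. Fix $x\in T$, and let $S$ consist of the other indices with $|t_i|\ge\delta$. Then $|S|\le2^{L_0}$, and we may assume $S\ne\emptyset$.

**Step 2: sparse sets.** Call $\mathcal C\subset S$ *$(m,k)$-sparse* if $|\mathcal C\cap B_j(a)|\le b^{j+2-m}$ for $a\in\mathcal C$ and $m\le j\le k-3$. Given weights $0<\mu_a\le1$, define $\Phi$ on $\bigoplus_{a\in\mathcal C}E(W_m(a))$ by
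$$\Phi(v_a)=\sum_a\sqrt{\mu_a}\,R_a^{mk}v_a.$$
By property 3, pairs not related by $\sim_j$, $j\le k$, have inner products at most $CQ^{m-j}$. Since $b/Q=1/2$, the Schur test and property 2 give
$$\|\Phi\|^2\le C\big(1+Q^{m-k}\mu(\mathcal C)\big),\qquad\sum_a\mu_a|x|_{W_m(a)}^2\le4|\Phi^*x|^2.\tag{11}$$

**Step 3: a Frostman–Vitali covering.** Let $S'\subset S$ and $2\le k<k_*$. We claim that there are $(m,k)$-sparse sets $\mathcal C_m\subset S'$, $1\le m<k$, such that the balls $B_m(a)$, $a\in\mathcal C_m$, together cover $S'$, and
$$|x|_{W_m(a)}^2\ge cb^m\delta^2\qquad(a\in\mathcal C_m).\tag{12}$$

Take $F\subset S'$ maximal subject to $|F\cap B_j(a)|\le b^j$ for $a\in S'$ and $j\le k-2$. The balls for which equality holds cover $S'$. Select a maximal disjoint family of them, in decreasing order of $j$. Let $\mathcal C_m$ consist of the selected centers of level $m-1$. Raising each selected ball by one level gives a cover, and counting points of $F$ gives sparsity. For (12), apply (11) with unit weights to the $(0,m)$-sparse set $F\cap B_{m-1}(a)$. The range of the corresponding $\Phi$ lies in $E(W_m(a))$.

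**Step 4: a global estimate.** Let $\mathcal A\subset I$ have $2^J$ points. Put
$$G=\bigcup_{a\in\mathcal A}B_k(a),\qquad\lambda=2^{L_0}|G|^{1-2/p},\qquad P=\Big(1+\lambda^{-1}\sum_{i\in G}u_i\otimes u_i\Big)^{-1}.$$
Join $a,a'\in\mathcal A$ if $a=a'$, or if $|\langle Pu_i,u_j\rangle|\ge2^{-3L_k}$ for some $i\in B_k(a)$, $j\in B_k(a')$. Since $\sum_{j\in G}\langle Pu_i,u_j\rangle^2\le\lambda$, the balls $\Gamma(a)$ of radius $\ell$ in this graph satisfy
$$\log_2|\Gamma(a)|\le\ell(1-2/p)J+CL_k.\tag{13}$$

Suppose that $\mathcal C\subset S\cap\mathcal A$ is $(m,k)$-sparse, and that $\mu(\mathcal C\cap\Gamma(a))\le\nu:=Q^{k-m}$ for all $a\in\mathcal C$. We claim that
$$\sum_a\mu_a|x|_{W_m(a)}^2\le C\nu^{1/(2\ell)}|x|_G^2.\tag{14}$$
By Hölder, the projection $\tilde x$ of $x$ on $E(G)$ satisfies $\langle P^{-1}\tilde x,\tilde x\rangle\le|x|_G^2+\delta^2\le2|x|_G^2$. By (11), it thus suffices to prove $\|\Phi^*P\Phi\|\le C\nu^{1/(2\ell)}$.

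Delete the blocks of $\Phi^*P\Phi$ indexed by unjoined pairs, obtaining $\Xi$. Each deleted block has norm at most $2^{-L_0}\sqrt{\mu_a\mu_{a'}}$, so the norm changes by at most $1$. By (11), the compression of $\Xi$ to $\Gamma(a)$ has norm at most $C$, and its row $a$ has norm at most $C\sqrt{\mu_a}$.

If $\Xi v=\xi v$ with $v\ne0$, choose $a$ maximizing $|v_a|/\sqrt{\mu_a}$. Paths of length $\ell$ from $a$ stay in $\Gamma(a)$, so
$$|\xi|^\ell|v_a|=|(\Xi^\ell v)_a|\le C\sqrt{\mu_a}\,|v1_{\Gamma(a)}|\le C\sqrt\nu\,|v_a|.$$
This proves (14).

**Step 5: shrinking a ball.** Fix $a_0\in S$ and $k_0\le k_*$. Put $\mathcal E=|x|_{W_{k_0}(a_0)}^2$ and $e=\lceil\mathcal E/\delta^2\rceil\le2\mathcal E/\delta^2$. Start with $\mathcal A=B_{k_0}(a_0)$, and let $C_1$ be a large constant. While $J=\log_2|\mathcal A|\ge C_1L_2$, perform the following round.

Take the largest $k$ with $C_1L_k\le J$, and cover $S\cap\mathcal A$ by Step 3. Note that $G\subset W_{k_0}(a_0)$. For each $m$, repeatedly choose $y\in\mathcal C_m$ for which $\Gamma(y)$ contains the most remaining centers of $\mathcal C_m$, and remove those centers. The point $y$ may itself have been removed earlier. Stop when this maximum is at most $\nu=Q^{k-m}$. Let $Y_m$ be the set of chosen points, and $Y=\bigcup Y_m$.

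We use the weighting from the analysis of greedy set cover. A center removed in a batch of size $z$ receives weight $\nu/(2L_0z)$. If $j$ centers remain in $\Gamma(a)$, the next batch has size at least $j$. Summing the harmonic series shows that each $\Gamma(a)$, $a\in\mathcal C_m$, has weight at most $\nu$. So (12) and (14) give
$$|Y_m|\le CL_0e\,\nu^{1/(2\ell)-1}b^{-m},\qquad\text{whence}\qquad|Y|J\le CC_1L_0^2Q^{\theta k}e.\tag{15}$$

Call $(a,m)$ a *child* if $a\in\mathcal C_m$ was not removed. By (14) with unit weights, the children of this round satisfy $\sum Q^{\theta m}|x|_{W_m(a)}^2\le CQ^{\theta k}\mathcal E$. End the round by replacing $\mathcal A$ with
$$\mathcal A\cap\bigcup_{y\in Y}\ \bigcup_{a\in\Gamma(y)}B_k(a).$$
This set is determined by $\mathcal A$ and $Y$. The points of $S$ that leave $\mathcal A$ lie in balls of children.

Since $\ell(1-2/p)<1$, (13) shows that each round multiplies $J$ by at most $1-c$, once $C_1$ is large. So each $k$ occurs boundedly often, and $Q^k\le Q^{k_0}/C_1$. Fixing $C_1$ large, we obtain, over all rounds,
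$$\sum_{\text{children}}Q^{\theta m}|x|_{W_m(a)}^2\le\tfrac12Q^{\theta k_0}\mathcal E.\tag{16}$$

The final $\mathcal A$ has at most $2^{CL_0}$ points. Apply (P) on it with $\alpha=\delta/4$, and put $B=\{i\in\mathcal A:|\langle u_i,y\rangle|\ge3\delta/4\}$. Then $S\cap\mathcal A\subset B\subset\{|t|\ge\delta/2\}$ and $B^+\subset W_{k_0}(a_0)$. Given $(a_0,k_0,e)$, the successive sets $Y$ and the vector $y$ determine $B$. By (15), they can be specified with $CL_0^2Q^{\theta k_0}e$ bits.

**Step 6: the records.** For each $(a_0,k_0,e)$, give every possible $B$ the value $h=C_2L_0^2Q^{\theta k_0}e$. For large $C_2$ there are at most $2^{h/2}$ such sets, and the sum of $|B|2^{-h}$ over all records is at most $2^{-L_0}|I|$. Thus at most $2^{-L_0}|I|$ points have $\sum_{B\ni i}2^{-h}>1$. Delete these points from all records, and drop empty records. Let $I_0$ omit these points and the bad indices.

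To cover $S\cap I_0$, apply Step 5 with $k_0=k_*$, and then recursively to all children. By (16), the total of the values $h$ is at most $CL_0^2Q^{\theta k_*}\delta^{-2}\le CL_0^2L^\theta\delta^{-2}$. ∎

## 5. PROOF OF THEOREM 2

Return to the setting of §3. Let $f$ be $1$-Lipschitz, bounded by $\delta\le1$, and zero on $[-\delta,\delta]$. Put $\Sigma=\sqrt{D\delta^{-p}}$.

Choose $k$ with $\delta/8<2^{-k}\le\delta/4$, and let $U(x)=\operatorname{supp}t^k$. This set contains the support of $f(t)$ and lies in $\{|t|>\delta/8\}$. It takes at most $\exp(CL\delta^{-2})$ values. The Gaussian comparison theorem for contractions [6, Corollary 3.17] gives, for fixed $U$,
$$E\sup_{|x|\le1}\Big|\sum_{i\in U}g_if(t_i)\Big|\le2E\Big|\sum_{i\in U}g_iu_i\Big|\le C\Sigma.\tag{17}$$
With (G), this yields
$$E\sup_T|\langle g,f(t)\rangle|\le C\sqrt L\,\Sigma.\tag{18}$$

**Proposition 3.** *Fix $A_1$ and $\theta>1/(2\ell)$, and let $\delta\ge L^{-A_1}$. There is $I'\subset I$, omitting at most $M/L$ points, such that the following condition is admissible:*
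$$\sup_T|\langle s,1_{I'}f(t)\rangle|\le CL^{\theta/2}(\log L)^{5/2}\,\Sigma.$$

*Proof.* We apply Proposition 2 to a sample, so that $L_0$ has order $\log L$. Replacing $u_i$ by $(u_i\oplus e_i)/\sqrt2$ and rescaling $f$ and $\delta$, we may assume (9).

*A graph.* We use tensor powers, as in [14]. Put $q=\lceil p/2\rceil$, $\sigma=(\delta/16)^{2q}$, and
$$\Theta=1+D^{-1}\sum_iu_i^{\otimes q}\otimes u_i^{\otimes q},\qquad V_i=\Theta^{-1/2}u_i^{\otimes q}.$$
Join $i,j$ if $|\langle V_i,V_j\rangle|\ge\sigma/4$, and let $N(\cdot)$ denote closed neighborhoods. Since $\sum_j\langle V_i,V_j\rangle^2\le D$, we have $|N(i)|\le L^CD$.

For $x\in T$, the vector $X=\Theta^{1/2}x^{\otimes q}$ has $|X|^2\le2$ and $\langle X,V_i\rangle=t_i^q$. An independent set $F\subset\{|t|\ge\delta/16\}$ therefore satisfies $\sigma|F|^2\le2|F|+\sigma|F|^2/2$. Thus $|F|\le4/\sigma\le L^C$.

*A sample.* Let $\alpha$ run over the dyadic numbers in $[\delta/L,\delta/8]$. Put $D_0=L^{A_2}$, with $A_2$ large. The exponents in the factors $L^C$ below do not depend on $A_2$. Form $\mathcal J\subset I$ by keeping each point independently with probability $D_0/D$. Chernoff and union bounds allow us to fix $\mathcal J$ with three properties.

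(a) $|\mathcal J|\le2MD_0/D$, and $|N(i)\cap\mathcal J|\le L^CD_0$ for every $i$.

(b) $|\mathcal J\cap\operatorname{supp}t^k|\le C(D_02^{kp}+4^kL)$ for all $x\in T$ and $k\le CL$. Hence $\sum_{\mathcal J}|t_i|^p\le CLD_0$.

(c) A set of either form
$$U(x)\setminus N(F),\qquad\{i\in N(F):|\langle u_i,y-y'\rangle|>2\alpha\}$$
that misses $\mathcal J$ has at most $L^CD/D_0$ points. Here $|F|\le L^C$, and $y,y'$ are sums of at most $\alpha^{-2}$ terms $\pm\alpha u_j$. There are only $\exp(L^C)$ such sets.

Apply Proposition 2 to $\mathcal J$ with its induced graph, with $CLD_0$ in place of $D$, threshold $\delta/8$, and $L_0$ a large multiple of $\log L$. Let $\mathcal J_0$ be the resulting set. Then $I'=I\setminus N(\mathcal J\setminus\mathcal J_0)$ omits at most $M/L$ points. For each record fix a maximal independent set $F_B\subset B$, and call $N(F_B)$ its *region*.

*Clusters.* Link $j,j'\in\mathcal J$ if $j=j'$ or $|N(j)\cap N(j')|\ge D/D_0$. By (a), each point has at most $L^CD_0^2\le2^{L_0}$ links. Link two records if their sets $F_B$ contain linked points. A *cluster* is a connected set of records, and its weight $H$ is the sum of their values $h$.

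Let $z$ be the maximum, over $j$, of $\sum2^{-5H}$ taken over clusters in which some $F_B$ contains $j$. Removing that record leaves clusters attached at distinct points, among at most $4^{L_0}$ possibilities. Inducting on the number of records, with the recursion $z\mapsto2^{-4L_0}(1+z)^{4^{L_0}}$, gives $z\le4^{-L_0}$. Hence
$$\sum_{\text{clusters}}2^{-5H}\le|\mathcal J|\le MD^{-1/2}.\tag{19}$$

Within each cluster, assign every point $i$ of the union of its regions to one record $B(i)$ whose region contains it. Let $\mathcal F_\alpha$ consist of the vectors
$$\big(1_{I'}(i)\,f(\langle u_i,y_{B(i)}\rangle)\big)_i,$$
extended by zero. Here, for each record $(B,h)$, the vector $y_B$ is a sum of at most $\delta^2h/\alpha^2$ terms $\pm\alpha u_j$ with $j\in B^+$. Then $\log|\mathcal F_\alpha|\le CL_0H\delta^2/\alpha^2$. Put $\mathcal F_\alpha=\{0\}$ for $\alpha>\delta/8$, and require
$$|\langle s,v-v'\rangle|\le C(\delta/\alpha)\sqrt{L_0H}\,|v-v'|\qquad(v\in\mathcal F_\alpha,\ v'\in\mathcal F_{2\alpha}).\tag{20}$$
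For one cluster, these conditions fail with probability at most $2^{-5H}$. By (19) and Royen's theorem, they are jointly admissible.

*Chaining.* Given $x\in T$, take its records and split them into connected components. Choose each $y_B$ by (P) on $B^+$. This gives a vector $v_\alpha\in\mathcal F_\alpha$ for every component.

Three kinds of exceptional points occur, at most $L^CD/D_0$ of each kind.

- Points of $U(x)\cap I'$ outside all the regions. Apply (c), taking for $F$ the union of the $F_B$ and a maximal independent subset of $U(x)\cap(\mathcal J\setminus\mathcal J_0)$.
- Points of a region where $|\langle u_i,y_B\rangle-t_i|>3\alpha$. Apply (c), with $y'$ given by (P) on all of $I$.
- Points in regions of two different components. Use the definition of links.

Elsewhere, the sum of the $v_\alpha$ over components is within $3\alpha$ of $1_{I'}f(t)$, and vanishes where $|t|<\delta/2$. For large $A_2$, it follows that
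$$\sum_{\text{components}}|v_\alpha-v_{2\alpha}|^2\le C\alpha^2\Sigma^2.$$
By (20) and Cauchy–Schwarz, each of the $O(\log L)$ levels contributes at most $CL_0^{3/2}L^{\theta/2}\Sigma$. The remainder after the last level has norm at most $C\delta\Sigma/L$.

It remains to handle this remainder. By (P), we can choose $\exp(CL^2\delta^{-2})$ representatives in $T$ such that each $x\in T$ has a representative $x'$ with
$$U(x')=U(x),\qquad\|t(x)-t(x')\|_\infty\le\delta/\sqrt L.$$
By (G), we may require that the remainders of all representatives contribute at most $C\Sigma$. For fixed $U$, consider the supremum of $|\langle s,1_{I'}(f(t(x))-f(t(x')))\rangle|$ over such pairs. Its Gaussian mean is at most $C\Sigma$ by (17), and its Lipschitz constant is at most $C\delta\Sigma/\sqrt L$. A final use of (G), over the sets $U$, bounds it by $C\Sigma$. ∎

**Proposition 4.** *In the setting of §3, there are at most $31M/32$ vectors $v_j$ with*
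$$\sup_T\Big|\sum_j|\langle v_j,x\rangle|^p-\|t\|_p^p\Big|\le C\sqrt D\,L^{-\gamma/2}.$$

*Proof.* Choose $1/(2\ell)<\theta<p-2-\gamma$. Split $\varphi'$ over the sets $\delta<|\xi|\le2\delta$, with $\delta$ dyadic. By (4), this gives $\varphi=\sum_\delta a_\delta f_\delta$, with $f_\delta$ as above and $a_\delta=C\min(\delta,1/L)^{p-1}$. We have
$$\sum_\delta a_\delta\sqrt{D\delta^{-p}}\le C\sqrt D\,L^{1-p/2}.$$

Let $A_1=1+1/(p-2)$. By (18) and Markov's inequality, it is admissible to bound the total contribution of the scales $\delta<L^{-A_1}$ by $C\sqrt DL^{1-p/2}$. Apply Proposition 3 to the other $O(\log L)$ scales. Together they omit $o(M)$ points, and contribute at most
$$C\sqrt D\,L^{1-p/2+\theta/2}(\log L)^{5/2}\le C\sqrt D\,L^{-\gamma/2}.$$
Now apply Lemma 1 on the remaining part of $I_1$, including the system of Proposition 1. Take the vectors $(1+s_i)^{1/p}u_i'$ with $s_i\neq-1$. ∎

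We finish with the iteration of [15]. By approximation, it suffices to consider an $n$-dimensional $X\subset l_p^M$. By Lewis's theorem [7], $X$ is isometric to $\mathbb R^n$ with the norm given by $\|x\|^p=\sum_i\nu_i|\langle\psi_i,x\rangle|^p$. Here $\nu$ is a probability vector, $|\psi_i|=1$, and $\sum_i\nu_i\langle\psi_i,x\rangle^2=|x|^2/n$.

At least half the indices have $\nu_i\le2/M$. For these put $u_i=(M\nu_i/2)^{1/p}\psi_i$, and let $D=M/(2n^{p/2})$. Every $x$ with $\|x\|=n^{-1/2}$ belongs to $T$.

Suppose that $D\ge D_*:=C_3\varepsilon^{-2}(\log\varepsilon^{-1})^{-\gamma}$, with $C_3$ large. Then $D\ge1/\varepsilon$, so $M\le D^{2+Ap/2}$ and Proposition 4 applies. Leaving the other coordinates unchanged, we embed $X$ in dimension at most $63M/64$, with distortion
$$1+CD^{-1/2}(\log D)^{-\gamma/2}.$$
Repeat until $D<D_*$. The errors are dominated by a geometric series with sum $CD_*^{-1/2}(\log D_*)^{-\gamma/2}$, which is at most $\varepsilon/4$ for large $C_3$. The final dimension is less than $2n^{p/2}D_*$. ∎

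## 6. FURTHER COMMENTS

If (18) is used at every scale, §4 and Proposition 3 can be omitted. This shorter argument proves Theorem 2 for $p>3$, with $\gamma=p-3$.

For $p>2$ not even, Theorem 2 and (1) place $N_p(n,\varepsilon)\,\varepsilon^2n^{-p/2}$ between two negative powers of $\log\varepsilon^{-1}$, for small $\varepsilon$ and $C\log\varepsilon^{-1}\le n\le\varepsilon^{-A}$. We have not determined the exact power. The present argument cannot give $\gamma>p-2$, because of (5).

The assumption $n\le\varepsilon^{-A}$ is used to make $\log M$ comparable to $\log D$. We do not know whether the saving persists when $n\to\infty$ with $\varepsilon$ fixed.
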